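# Best-fit Tropical Linear Spaces to a Mixture of Gaussians with Dimensions to Spare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which space tropical principal component analysis selects for a mixture of $\ell$ Gaussians with small variance when the rank $m$ exceeds $\ell$, and whether it is a Stiefel tropical linear space. The choice is governed by a matroid invariant, which we prove to be strictly monotone under weak maps. For two centers in general position and any $m$, the selected space is the Stiefel space of $m$ breakpoints of the *min-plus* segment between the centers. These breakpoints move monotonically with the mixing weight and become evenly spaced in high dimension. The description extends to any number of ordered centers, where the candidates are plane partitions. For arbitrary generic centers, the selected hyperplane is given by an apportionment rule. In contrast, there is an open set of four centers for which every Stiefel space misses the optimal residual by a constant factor.

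## 1 Introduction

Principal component analysis (PCA) summarizes a distribution by a subspace of prescribed dimension. Suppose that the distribution is a mixture of isotropic Gaussians and that the dimension is larger than is needed to contain their centers. Euclidean PCA then has no preference, because all subspaces through the centers have the same expected residual.

Yoshida, Zhang and Zhang [17] introduced a tropical PCA, which minimizes the sum of tropical distances to a Stiefel tropical linear space [6]. Akian *et al.* [1] treated the worst-case version for hyperplanes by mean payoff games. The closest work to ours is that of Miura and Yoshida [11], who studied Gaussian mixtures as the standard deviation $\sigma$ goes to zero. They showed that any Stiefel space through the centers has expected residual at most $2\sigma\sqrt{2\log d}$, and that two centers in general position determine a unique tropical line.

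These results do not compare different spaces through several centers. A tropical linear space looks different at different points, however, so such spaces have different residuals at order $\sigma$. We therefore ask: *how does tropical PCA share its spare dimensions among the components, and is anything lost by searching only among Stiefel spaces?*

Section 2 collects the basics. Section 3 reduces the question to a problem on matroids, and Section 4 studies the resulting invariant. Section 5 treats ordered centers in every rank, and Section 6 treats hyperplanes. Section 7 gives a mixture whose best fit is not Stiefel.

### 1.1 Contribution

We determine the Plücker coordinates of the limiting best fit, among all tropical linear spaces, for two centers and more generally for ordered centers (Theorems 9–11). We do the same for hyperplanes with arbitrary generic centers (Theorem 13). The Stiefel restriction costs nothing at order $\sigma$ in these cases, but it does in general (Theorem 17). The main tools are a broken-circuit formula for the Gaussian measure of a tube around a Bergman fan (Lemma 4) and a rigidity property of Plücker vectors (Lemma 8).

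## 2 Basics of Tropical Linear Spaces

We work in $\mathbb R^d/\mathbb R\mathbf 1$ with $d_{\rm tr}(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i)$, and write $x(B)=\sum_{i\in B}x_i$. Fix $m<d$.

Let $p$ be a max-plus tropical Plücker vector (valuated matroid) of rank $m$, taken up to an additive constant. The value $-\infty$ is allowed. With the normalization $\max p=0$, these vectors form a compact space. The tropical linear space $L_p$ consists of the $y$ for which $\max_{i\in\tau}\{p(\tau-i)+y_i\}$ is attained at least twice for every $(m+1)$-set $\tau$. It is *Stiefel* if $p=p_A$, the vector of tropical maximal minors of an $m\times d$ matrix $A$.

We identify a matroid with its set of bases. Thus $M\subset M'$ means that $M$ is a rank-preserving weak image of $M'$. We also regard $M$ as the Plücker vector equal to $0$ on $M$ and $-\infty$ elsewhere, so that $L_M$ is its Bergman fan.

**Definition 1 (Local Matroid).** $M_x=M_x(p)$ is the set of $B$ maximizing $p(B)-x(B)$. For finite $p(B)$, let $w^B(x)$ agree with $x$ on $B$, and put
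$$w^B_i(x)=\max_{j\in B}\{x_j+p(B-j+i)-p(B)\}\qquad(i\notin B).$$

We use the following known facts.

* **(B1)** $M_x$ is a matroid, and $x\in L_p$ if and only if $M_x$ is loopless [14, Corollary 2.5].
* **(B2)** $B\in M_x$ if and only if no single exchange improves $B$, that is, $x\ge w^B(x)$ [12, §5.2].
* **(B3)** If $p,q$ are Plücker vectors with finite coordinates whose ranks sum to at most $d$, then $J\mapsto\max_{J=B\sqcup B'}\{p(B)+q(B')\}$ is a Plücker vector [12, Theorem 5.2.20].
* **(B4)** Every connected local matroid of a Stiefel space is transversal [6, Corollary 5.6].

The formula in (a) below is the known projection rule [8, 14].

**Lemma 1.** *Let $B\in M_x(p)$.*

*(a) We have $d_{\rm tr}(x,L_p)=\max_i(x_i-w_i^B(x))\in[0,\infty]$. This distance is continuous in $p$.*

*(b) Let $y\in L_p$ and $S=\operatorname{argmax}(y-x)$. For each $i\in S\setminus B$ there is $j\in S\cap B$ with $B-j+i\in M_x$. In particular, $B$ meets $S$.*

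*Proof.* The conditions for $\tau=B+i$ show that every $y\in L_p$ satisfies $y\le w^B(y)$.

(a) Choose a representative of $y\in L_p$ with $0\le x-y\le d_{\rm tr}(x,y)$. Then $y\le w^B(y)\le w^B(x)$, which gives the lower bound. If $w=w^B(x)$ is finite, then $B\in M_w$ by (B2), and each $i\notin B$ lies in some $B-j+i\in M_w$. So $w\in L_p$, and it attains the bound. For continuity, pass to subsequences on which $B$ is constant.

(b) Some $j\in B$ satisfies $y_i-y_j\le p(B-j+i)-p(B)\le x_i-x_j$. Since $i\in S$, both inequalities are equalities. ∎

## 3 Best-fit Tropical Linear Space

Let $Z$ be a standard Gaussian vector, and let $\varphi,\Phi$ be the standard normal density and distribution function.

**Definition 2 (Best Fit).** For centers $\mu_a$ and weights $\pi_a>0$ summing to one, put
$$R_\sigma(p)=\sum_a\pi_a\,\mathbb E\,d_{\rm tr}(\mu_a+\sigma Z,L_p).$$
A family $p_\sigma$ is *asymptotically best* if $R_\sigma(p_\sigma)\le\inf R_\sigma+o(\sigma)$ as $\sigma\to0$. Also put
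$$\rho(M)=\mathbb E\,d_{\rm tr}(Z,L_M),\qquad C(p)=\sum_a\pi_a\,\rho(M_{\mu_a}(p)).$$
We call $p$ *optimal* if it minimizes $C$.

The function $C$ takes finitely many values. By Lemma 1, $\rho(M)$ is finite exactly when $M$ is loopless, and coloops do not affect it.

For $r>0$, let $Q_r(p)=\mathbb P(d_{\rm tr}(Z,L_p)\le r)$ and $G(t)=\Phi(t+r)-\Phi(t)$. Almost surely $M_Z$ has a single basis. Hence (B2) and Lemma 1 give
$$Q_r(p)=\sum_{B:\,p(B)>-\infty}\int_{\mathbb R^B}\prod_{j\in B}\varphi(x_j)\prod_{i\notin B}G(w_i^B(x))\,dx_B.\tag{1}$$

The next proof uses a likelihood-ratio pairing of the kind found in Gupta's work on subset selection [7].

**Lemma 2.** *$Q_r(\lambda p)$ is nonincreasing in $\lambda>0$.*

*Proof.* We may assume $L_p\neq\emptyset$. The integrands in (1) are Lipschitz in $\lambda$ with an integrable constant. For each $\lambda$, the maxima defining $w^B$ are uniquely attained almost everywhere. We may therefore differentiate under the integral, which gives one term for each ordered pair of bases $B$ and $B'=B-j+i$.

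Put $\kappa=p(B')-p(B)$, and let $W\subset\mathbb R^d$ be the set of $w\in L_{\lambda p}$ with $B,B'\in M_w(\lambda p)$. By Lemma 1(a), $w^B$ maps the set of $x_B$ for which $j$ attains the maximum in $w_i^B$ bijectively onto $W$. So the term of $(B,B')$ is
$$\kappa\int_W\varphi(w_j)G'(w_i)\,\Pi(w)\,dw_B,\qquad \Pi(w)=\prod_{k\in B\cap B'}\varphi(w_k)\prod_{k\notin B\cup B'}G(w_k).$$
On $W$ we have $w_i-w_j=\lambda\kappa$, so $dw_B=dw_{B'}$. Since $G'(t)=\varphi(t)(e^{-rt-r^2/2}-1)$, the terms of $(B,B')$ and $(B',B)$ add up to
$$\kappa e^{-r^2/2}\int_W\varphi(w_i)\varphi(w_j)\,(e^{-rw_i}-e^{-rw_j})\,\Pi(w)\,dw_B\le0.\qquad∎$$

**Theorem 3.** *Suppose that some $L_p$ contains all the centers. If $\sigma_n\to0$ and $p_n\to p$, then $\liminf R_{\sigma_n}(p_n)/\sigma_n\ge C(p)$. Moreover, $\inf R_\sigma=\sigma\min C+o(\sigma)$, and every accumulation point of an asymptotically best family is optimal.*

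*Proof.* Let $q_a(B)=p(B)-\mu_a(B)$. Then
$$R_\sigma(p)/\sigma=\sum_a\pi_a\int_0^\infty\bigl(1-Q_r(q_a/\sigma)\bigr)\,dr.$$
As $\sigma\downarrow0$, the normalized vector $q_a/\sigma$ tends to $M_{\mu_a}(p)$. By Lemma 1, $Q_r$ converges for all but countably many $r$. Lemma 2 and monotone convergence now give $R_\sigma(p)/\sigma\uparrow C(p)$.

For fixed $s>0$, this monotonicity and Fatou's lemma give
$$\liminf R_{\sigma_n}(p_n)/\sigma_n\ge\liminf R_s(p_n)/s\ge R_s(p)/s.$$
Let $s\to0$. The remaining claims follow from compactness and $\inf R_\sigma\le\sigma\min C$. ∎

## 4 Gaussian distribution fitted by Bergman fans over $\mathbb R^d/\mathbb R\mathbf 1$

We need to compare the values of $\rho$ on different matroids. An inclusion $M\subset M'$ does not imply $L_M\subset L_{M'}$. Nor need $M$ be a cell of a matroid subdivision of $M'$ (see [9]), so Lemma 2 does not suffice.

The function $G$ is symmetric about $-r/2$, where it has its maximum $G_0$. For $y\in(0,G_0)$, define $u>0$ by $G(-r/2\pm u)=y$. The values of $\varphi/|G'|$ at the left and right points are
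$$\alpha(y)=\frac1{e^{ru}-1},\qquad\beta(y)=\frac1{1-e^{-ru}}=\alpha(y)+1.$$
Both are positive and strictly increasing in $y$.

For $y\in(0,G_0)^d$ with distinct coordinates, let $\mathrm{nbc}_y(M)$ consist of the sets $I$ such that $\{i\}\cup\{j\in I:y_j<y_i\}$ is independent for every $i\in[d]$. These are the sets containing no broken circuit.

**Lemma 4.** *For a loopless matroid $M$,*
$$Q_r(M)=\int_{(0,G_0)^d}\ \sum_{I\in\mathrm{nbc}_y(M)}\ \prod_{i\in I}\alpha(y_i)\ \max_{I\subset B\in M}\ \prod_{j\in B\setminus I}\beta(y_j)\ dy.\tag{2}$$

*Proof.* In (1), sort the coordinates of $x_B$ as $t_1<\dots<t_m$. Let $F_k$ be the flat spanned by the first $k$ elements, and put $s_k=|F_k\setminus F_{k-1}|$. Then $w^B_i=t_k$ on $F_k\setminus F_{k-1}$. Each complete flag arises from $\prod s_k$ ordered bases, so
$$Q_r(M)=\sum_{\text{flags}}\int_{t_1<\dots<t_m}\prod_k s_k\varphi(t_k)G(t_k)^{s_k-1}\,dt.$$

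Split the domain according to the number $e$ of the $t_k$ below $-r/2$, and take the $G(t_k)$ as variables. In each variable use
$$\int_0^{G_0}f(v)\,s v^{s-1}dv=\int_{(0,G_0)^s}f(\max y)\,dy.$$
Let $i_k$ be the element of $F_k\setminus F_{k-1}$ with the largest $y$-value. A flag and an index $e$ then contribute $\prod_{k\le e}\alpha(y_{i_k})\prod_{k>e}\beta(y_{i_k})$ at those $y$ for which
$$y_{i_1}<\dots<y_{i_e}\qquad\text{and}\qquad y_{i_{e+1}}>\dots>y_{i_m}.$$

The first condition says that $i_k$ is the $y$-largest element of $F_k=\operatorname{cl}\{i_1,\dots,i_k\}$ for each $k\le e$. Hence $F_1\subset\dots\subset F_e$ corresponds bijectively to $I=\{i_1,\dots,i_e\}\in\mathrm{nbc}_y(M)$, as in [2].

The second condition says that $i_k$ is the $y$-largest element outside $F_{k-1}$ for each $k>e$. So there is exactly one continuation of the flag, the greedy one. It maximizes the product of the $\beta(y_j)$ because $\beta$ is increasing. ∎

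**Theorem 5.** *If $M\subsetneq M'$ are loopless matroids of the same rank, then $Q_r(M)<Q_r(M')$ for all $r>0$. In particular, $\rho(M)>\rho(M')$.*

*Proof.* We have $\mathrm{nbc}_y(M)\subset\mathrm{nbc}_y(M')$, and each maximum in (2) is at least as large for $M'$. The term $I=\emptyset$ is strictly larger on the open set where the $m$ largest coordinates of $y$ form a basis in $M'\setminus M$. ∎

**Remark 1.** Monotonicity under weak maps is known for several enumerative invariants; see Lucas [10] and Liu and Mason [9].

## 5 Mixture of ordered Gaussians fitted by tropical linear spaces of any dimension

**Definition 3 (Ordered Centers).** The centers $\mu_1,\dots,\mu_\ell$ are *ordered* if, after relabeling, each $c^a=\mu_a-\mu_{a+1}$ has strictly increasing coordinates.

Any two centers in general position in the sense of [11] are ordered. So are any distinct points on an ordinary line of generic direction, and all small perturbations of them. In this section the centers are ordered and $2\le\ell\le m$.

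### 5.1 Deterministic setting: possible local matroids at the centers

For $J=\{J_1<\dots<J_m\}$, put $h_J(t)=|\{j\in J:j>t\}|$. The Gale order is defined by $J\le J'$ if $J_k\le J'_k$ for all $k$, or equivalently $h_J\le h_{J'}$. Meet and join are given by the minimum and maximum of the functions $h$. Every matroid has a smallest and a largest basis in this order. The intervals $[b,b']$ are the lattice path matroids [3].

A *chain* $\mathbf b$ is a sequence $b^1\le\dots\le b^{\ell-1}$ of $m$-sets. We complete it by the smallest $m$-set $b^0$ and the largest $m$-set $b^\ell$.

**Lemma 6.** *If $c=x-y$ is strictly increasing, then $B\le B'$ for all $B\in M_x$ and $B'\in M_y$.*

*Proof.* Along the line $x-sc$, the local matroid changes at finitely many $s$. Just before any given $s$, it consists of the smallest basis of $M_{x-sc}$ alone. Just after, it consists of the largest one. Follow $s$ from $0$ to $1$. ∎

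**Lemma 7.** *For a chain $\mathbf b$, let $p_{\mathbf b}$ be the Plücker vector of the matrix*
$$A_{k,j}=\mu_{1,j}-\sum_{a=1}^{\ell-1}\bigl(c^a_j-c^a_{b^a_k}\bigr)_+.\tag{3}$$
*Then $p_{\mathbf b}(J)=\sum_kA_{k,J_k}$ and $M_{\mu_a}(p_{\mathbf b})=[b^{a-1},b^a]$.*

*Proof.* The function $-(u-v)_+$ is supermodular, so the order-preserving matching attains each tropical minor. Next,
$$A_{k,j}-\mu_{a,j}=\sum_{e<a}\min\bigl(c^e_j,c^e_{b^e_k}\bigr)-\sum_{e\ge a}\bigl(c^e_j-c^e_{b^e_k}\bigr)_+.$$
With $j=J_k$, all these terms are maximal for all $k$ exactly when $b^{a-1}\le J\le b^a$. ∎

Row $k$ of (3) equals $\min_a\bigl(\mu_a+\sum_{e<a}c^e_{b^e_k}\bigr)$. It is thus a min-plus combination of the centers, although $L_p$ is max-plus convex.

**Lemma 8.** *If $M_{\mu_a}(p)=[b^{a-1},b^a]$ for all $a$, then $p=p_{\mathbf b}$.*

*Proof.* The difference $p-p_{\mathbf b}$ is constant on each interval, and consecutive intervals meet. So we may assume that it vanishes on all of them.

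Write $\Delta x_t=x_{t+1}-x_t$ and $h^e=h_{b^e}$. Then $x(J)=mx_1+\sum_t h_J(t)\Delta x_t$ and $\Delta\mu_1>\dots>\Delta\mu_\ell$. If $\Delta z\le\Delta x\le\Delta y$, then each $x_i-x_j$ lies between $y_i-y_j$ and $z_i-z_j$. In that case (B2) gives
$$M_y\cap M_z\subset M_x.\tag{4}$$

For $a\le a'$ and $J\in[b^{a-1},b^{a'}]$, let $X_{a,a'}(J)$ be the set of $x$ with $\Delta\mu_{a'}\le\Delta x\le\Delta\mu_a$ such that, for all $t$ and $a\le e<a'$,
$$h_J(t)<h^e(t)\Rightarrow\Delta x_t\ge\Delta\mu_{e,t},\qquad h_J(t)>h^e(t)\Rightarrow\Delta x_t\le\Delta\mu_{e+1,t}.$$
This is a nonempty box in the coordinates $\Delta x_t$, because $h^e$ is nondecreasing in $e$.

We prove by induction on $a'-a$ that $J\in M_x$ throughout this box. The case $a=a'$ is the hypothesis. For $a<a'$, put
$$J^-=J\wedge b^{a'-1},\qquad J^+=J\vee b^a,\qquad K=J^-\vee b^a=J^+\wedge b^{a'-1}.$$
Then $h_J+h_K=h_{J^-}+h_{J^+}$. Given $x\in X_{a,a'}(J)$, define
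$$\Delta x^-=\max(\Delta x,\Delta\mu_{a'-1}),\qquad\Delta x^+=\min(\Delta x,\Delta\mu_{a+1}).$$

For $a\le e<a'$, whenever $h_{J^-}$, $h_{J^+}$ or $h_K$ is strictly below or above $h^e$, so is $h_J$. Hence $x^-$ lies in the boxes $X_{a,a'-1}$ of $J^-$ and $K$, and $x^+$ lies in the boxes $X_{a+1,a'}$ of $J^+$ and $K$. By induction, $J^-,K\in M_{x^-}$ and $J^+,K\in M_{x^+}$. So $K\in M_x$ by (4).

The functions $h_{J^-}$ and $h_K$ differ only where $h_J<h^a$, and there $\Delta x_t=\Delta\mu_{a,t}=\Delta x^-_t$. Thus $J^-$ is still tied with $K$ at $x$, and $J^-\in M_x$. Symmetrically, $J^+\in M_x$.

Now take $x$ in the relative interior of the box, and let $0<t<d$ satisfy $h_J(t)=h^a(t)$. The $t$-th side of the box contains $[\Delta\mu_{a+1,t},\Delta\mu_{a,t}]$. So $K$ stays in the local matroid when $\Delta x_t$ moves slightly in either direction. This forces $h_B(t)=h_K(t)$ for every $B\in M_x$.

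These values of $t$ therefore cut $[d]$ into blocks over which $M_x$ is a direct sum. The difference $h_J-h^a$ moves by at most one per step, so it does not change sign within a block. On each block, $J$ thus agrees with $J^-$ or with $J^+$, and hence $J\in M_x$. By closedness this holds on the whole box, which completes the induction.

Since all four sets lie in $M_x$, we obtain $p(J)=p(J^-)+p(J^+)-p(K)$. The same recursion holds for $p_{\mathbf b}$, which also satisfies the hypothesis. Induction on $a'-a$ gives $p=p_{\mathbf b}$ on $[b^0,b^\ell]$. ∎

**Remark 2.** For $\ell=2$ the two intervals are a Schubert matroid and its opposite. This parallels the degeneration of the diagonal of a Grassmannian into products of opposite Schubert varieties [4]. Here $p$ need not be realizable.

### 5.2 Probabilistic setting: the best-fit space

**Theorem 9.** *For ordered centers, the optimal Plücker vectors are exactly the Stiefel vectors $p_{\mathbf b}$ whose chains minimize*
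$$\Psi(\mathbf b)=\sum_a\pi_a\,\rho([b^{a-1},b^a]).$$
*This function does not depend on the centers. The chains with $\Psi<\infty$ are in bijection with the plane partitions in an $(\ell-1)\times(m-\ell)\times(d-m)$ box.*

*Proof.* Put $n=d-m$ and $\lambda^a_k=b^a_k-k$. The interval $[b^{a-1},b^a]$ is loopless exactly when the integer ranges from $b^{a-1}_k$ to $b^a_k$ cover $[d]$. This means that
$$\lambda_1^{a-1}=0,\qquad\lambda^a_m=n,\qquad\lambda^{a-1}_{k+1}\le\lambda^a_k.$$
These conditions force $\lambda^a_k=0$ for $a+k\le\ell$ and $\lambda^a_k=n$ for $a+k>m$. The remaining entries $\lambda^a_{i+\ell-a}$, with $1\le a<\ell$ and $1\le i\le m-\ell$, form an arbitrary array in $\{0,\dots,n\}$ that is weakly increasing in both indices. This is the bijection.

Given $p$, let $b^a$ be the largest basis of $M_{\mu_a}(p)$ for $a<\ell$. By Lemma 6 this is a chain, and $M_{\mu_a}(p)\subset[b^{a-1},b^a]$. If $C(p)<\infty$, then Theorem 5 and Lemma 7 give $C(p)\ge\Psi(\mathbf b)=C(p_{\mathbf b})$. Equality forces every inclusion to be an equality, and then $p=p_{\mathbf b}$ by Lemma 8. ∎

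For $\ell=2$, write $c=\mu_1-\mu_2$. A chain with $\Psi<\infty$ is a single $m$-set $b$ containing $1$ and $d$. The rows of (3) are
$$\min(\mu_1,\ \mu_2+c_i\mathbf 1),\qquad i\in b.$$
They are $m$ of the $d$ breakpoints of the min-plus segment from $\mu_2$ to $\mu_1$, including both ends.

**Theorem 10.** *Let $\ell=2$. If $b$ is optimal for the weight $\pi_1$ and $b'$ is optimal for $\pi_1'>\pi_1$, then $b\le b'$. Consequently, outside at most $(m-2)(d-m)$ values of $\pi_1$, which depend only on $m$ and $d$, the optimal vector is unique and every asymptotically best family converges to it.*

*Proof.* We work on the lattice of $m$-sets containing $1$ and $d$. Put $\rho_1(b)=\rho([b^0,b])$ and $\rho_2(b)=\rho([b,b^2])$. We first show that both are submodular.

Fix $y$ and $I$. Let $f(b)$ be the term of $I$ in (2) for $[b^0,b]$, taken to be zero when $I\notin\mathrm{nbc}_y$. It is nondecreasing in $b$.

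Suppose $B\le b$ and $B'\le b'$. Then $B\wedge B'\le b\wedge b'$ and $B\vee B'\le b\vee b'$, and the indicator vectors satisfy $1_{B\wedge B'}+1_{B\vee B'}=1_B+1_{B'}$. So a set that is independent for both $b$ and $b'$ is independent for their meet and join, and
$$f(b\wedge b')f(b\vee b')\ge f(b)f(b').$$
If $0\le u\le v,v'\le w$ and $uw\ge vv'$, then $w(u+w-v-v')\ge(w-v)(w-v')\ge0$. Hence $f$ is supermodular. Summing and integrating shows that $\rho_1$ is submodular. Reversing the order of $[d]$ gives the same for $\rho_2$.

We finish with Topkis's argument [16]. Let $\Psi_\theta=\theta\rho_1+\rho_2$, and let $b,b'$ be minimizers for $\theta<\theta'$. Then
$$0\le\Psi_\theta(b\wedge b')-\Psi_\theta(b)\le\Psi_\theta(b')-\Psi_\theta(b\vee b')\le-(\theta'-\theta)\bigl(\rho_1(b')-\rho_1(b\vee b')\bigr).$$
Theorem 5 forces $b\vee b'=b'$.

At each weight the minimizers form a sublattice. So each weight with several minimizers uses at least one step of a chain in a lattice of length $(m-2)(d-m)$. Convergence follows from Theorem 3. ∎

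**Example 1.** Let $m=3$ and $d=5$. Up to coloops, $b=145$ gives the local matroids $U_{2,4}$ and $U_{1,3}$, with $\rho\approx1.326$ and $1.693$. For $b=125$ they are exchanged. For $b=135$, Lemma 16(a) below shows that both values equal $\frac12(\rho(U_{2,4})+\rho(U_{1,2}\oplus U_{1,2}))\approx1.461$. So the optimum passes from $125$ to $135$ to $145$ at $\pi_1\approx0.37$ and $0.63$.

Let $Z_{k:s}$ be the $k$-th smallest of $s$ independent standard normals, and put $\eta_s=\mathbb EZ_{s:s}$. We use two standard facts [5]. First, $Z_{k:s}\to\Phi^{-1}(\theta)$ in $L^1$ when $k/s\to\theta\in(0,1)$. Second, $\eta_d-\eta_{\lceil\varepsilon d\rceil}\to0$ for fixed $\varepsilon>0$.

**Theorem 11.** *Fix $\ell$ and the weights, and let $d\to\infty$ with $m/d\to\theta\in(0,1)$. Then $\min C=\eta_d-\Phi^{-1}(\theta)+o(1)$. Whatever the weights are, optimal chains satisfy*
$$\max_{1\le a<\ell,\ 1\le k\le m}\Bigl|\frac{b^a_k}{d}-\frac km\Bigr|\to0.$$

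*Proof.* For the upper bound, fix $N$ and put $q=\lfloor m/(N+\ell)\rfloor$. Let $n_j=\lfloor j(d-m)/N\rfloor$ for $0\le j\le N$, and extend this sequence by constants on both sides. Take the chain
$$b^a_k=k+n_{\lceil k/q\rceil+a-\ell}.$$
Each interval $[b^{a-1},b^a]$ contains a direct sum of coloops and the uniform matroids $U_{q,\,q+n_j-n_{j-1}}$ for $1\le j\le N$. The $j$-th summand comes from the indices $k$ with $\lceil k/q\rceil=j+\ell-a$.

By Lemma 1, the distance from $Z$ to the fan of this sum is at most $\max_iZ_i$ minus the least of the $q$-th order statistics of the $N$ summands. By Theorem 5,
$$\min C\le\eta_d-\Phi^{-1}(\theta_N)+o(1),\qquad\theta_N=\frac{\theta N}{\theta N+(1-\theta)(N+\ell)}.$$
Now let $N\to\infty$.

For the lower bound, let $S$ have size $s$ and rank $k<s$ in a loopless matroid $M$. Coordinate projection maps $L_M$ into $L_{M|S}$ without increasing distances. So Theorem 5 gives
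$$\rho(M)\ge\rho(M|S)\ge\rho(U_{k,s})=\eta_s-\mathbb EZ_{k:s}.\tag{5}$$
Taking $S=[d]$ shows that every interval has $\rho\ge\eta_d-\Phi^{-1}(\theta)-o(1)$.

Suppose that, along a subsequence, optimal chains have $|h_{b^a}(t)-\theta(d-t)|\ge2\varepsilon d$ for some $a$ and $t$, where $0<\varepsilon<\theta$. If the difference is negative, take $S=\{t+1,\dots,d\}$ in $[b^{a-1},b^a]$. If it is positive, take $S=[t]$ in $[b^a,b^{a+1}]$. For large $d$, both cases give $|S|\ge\varepsilon d$ and rank at most $(\theta-\varepsilon)|S|$. By (5), that interval has $\rho\ge\eta_d-\Phi^{-1}(\theta-\varepsilon)-o(1)$, which contradicts the upper bound.

Hence $h_{b^a}(t)=\theta(d-t)+o(d)$ uniformly. Evaluate this at $t=b^a_k$, where the left side is $m-k$. ∎

## 6 Mixture of Gaussians in general position fitted by tropical hyperplanes

Let $m=d-1\ge\ell$ and $\omega_j=p([d]-j)$. Every such hyperplane is Stiefel [6, Proposition 3.4]. We now assume only that no cycle of $K_{\ell,d}$ has a vanishing alternating sum of the entries $\mu_{a,j}$.

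With $S_a=\operatorname{argmax}(\mu_a+\omega)$, we have $M_{\mu_a}=\{[d]-j:j\in S_a\}$. Therefore $C=\sum_a\pi_a\,g(|S_a|)$, where $g(k)=\mathbb E(Z_{k:k}-Z_{k-1:k})$ and $g(1)=\infty$.

### 6.1 Deterministic setting: possible multiplicities at the centers

The existence and uniqueness below are known from triangulations of products of simplices [13, §12]. We include a proof that also computes $\omega$.

**Lemma 12.** *Always $\sum_a|S_a|\le d+\ell-1$. For positive integers $k_a$ with sum $d+\ell-1$, exactly one hyperplane has $|S_a|=k_a$ for all $a$. Its vector $\omega$ minimizes*
$$\sum_a\bigl(k_a-1+\tfrac1\ell\bigr)\max_j(\mu_{a,j}+\omega_j)-\sum_j\omega_j.\tag{6}$$

*Proof.* By genericity, the graph $\Gamma_\omega$ with edges $(a,j)$, $j\in S_a$, is a forest. This gives the inequality. Problem (6) is dual to the transportation problem with profits $\mu_{a,j}$, supplies $k_a-1+1/\ell$ and unit demands.

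On any spanning tree, give the edge $(a,j)$ the flow $\nu/\ell$, where $\nu$ is the number of centers on the side of $a$. Then each $j$ receives $1$, and each $a$ sends $\deg a-1+1/\ell$. So if $\Gamma_\omega$ has degrees $k_a$, complementary slackness shows that $\omega$ minimizes (6). It is the only minimizer up to a constant, because this flow is positive on a spanning tree.

Conversely, take a minimizer $\omega$ and an optimal flow. Each component of the support has integer total supply. So the support is connected and equals the tree $\Gamma_\omega$. Its flows lie in $(0,1]$. Cutting an edge shows that they are congruent to $\nu/\ell$ modulo one, so they equal $\nu/\ell$. Hence $\deg a=k_a$. ∎

### 6.2 Probabilistic setting: the best-fit hyperplane

**Theorem 13.** *Start with all $k_a=2$. Then, $d-1-\ell$ times, add one to a $k_a$ that maximizes $\pi_a\bigl(g(k_a)-g(k_a+1)\bigr)$. The optimal hyperplanes are exactly the minimizers of (6) for the possible outcomes. For fixed $\ell$ and weights, $k_a/d\to\pi_a$ as $d\to\infty$.*

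*Proof.* The Mills ratio $H=(1-\Phi)/\varphi$ is strictly decreasing. For $k\ge2$, integration by parts gives
$$g(k)=\int k\Phi^{k-1}(1-\Phi)\,dx=\int\Phi^k\,(-H')\,dx.$$
So $g$ is strictly decreasing and strictly convex. By Lemma 12 we must minimize $\sum\pi_ag(k_a)$ subject to $k_a\ge2$ and $\sum k_a=d+\ell-1$. The minimizers are obtained by taking the largest marginal gains, which is the stated rule.

Substitute $v=1-\Phi(x)$. As $v\to0$, we have $-HH'\sim x^{-3}\sim(2\log(1/v))^{-3/2}$. Therefore
$$g(k)-g(k+1)=\int_0^1(1-v)^k(-HH')\,dv\sim\frac1{k(2\log k)^{3/2}}.\tag{7}$$
The last gain accepted for any center is at least the next gain of every other center. Hence all $k_a\to\infty$, and the numbers $k_a(\log k_a)^{3/2}/\pi_a$ are asymptotically equal. This gives $k_a/k_{a'}\to\pi_a/\pi_{a'}$. ∎

Thus the best-fit hyperplane shares out the coordinates by a highest-averages method of proportional representation.

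## 7 Mixture of four Gaussians whose best fit is not Stiefel

Let $m=5$. Take the ground set $E\cup I$, where $I=\{i_1,i_2,i_3\}$ and $E=E_1\sqcup\dots\sqcup E_4$ has four parts of size $D/4$. Fix distinct $j_1,j_2,j_3\in E_4$. Let $\mu_0=0$, and for $a=1,2,3$ let $\mu_a$ have distinct coordinates such that:

* $\mu_{a,i_a}>2$, and all other coordinates lie in $(0,1)$;
* the second largest coordinate is at $j_a$;
* the $D/4$ smallest coordinates are those in $E_a$.

Up to a common translation, these are open conditions on the four centers. The weights are proportional to $(1,\varepsilon,\varepsilon,\varepsilon)$, where $\varepsilon=1/200$.

Let $P_a(s)$ be the positions of the $s$ smallest coordinates of $\mu_a$ in $E$, and write $P_a(1)=\{l_a\}$. For $1\le s<D$, let $N_s$ be the loopless rank-two matroid on $D$ elements with one parallel class of size $s$ and all other classes singletons. For $\mathbf s=(s_1,s_2,s_3)$ with $1\le s_a<D/4$, let $N(\mathbf s)$ be the loopless rank-two matroid on $E$ whose classes are the $P_a(s_a)$ and singletons.

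### 7.1 Deterministic setting: spaces through the four centers

**Lemma 14.** *Suppose that $L_p$ contains the centers. Then $M_0$ consists of the coloops $I$ and a loopless rank-two matroid $N$ on $E$. Let $s_a$ be the largest $s$ for which $P_a(s)$ has rank one in $N$. Then $M_{\mu_a}$ is contained in a copy of $N_{D-s_a}$ with three coloops added.*

*Conversely, whenever $1\le s_a<D/4$, some $p$ has $N=N(\mathbf s)$ and equality in all three containments.*

*Proof.* Apply Lemma 1(b) to pairs of centers. The elements of $I$ are coloops of $M_0$, and those of $I-i_a+l_a$ are coloops of $M_{\mu_a}$.

Write $P_a(s_a+1)=P_a(s_a)+f_a$, so that $I+l_a+f_a\in M_0$. Apply Lemma 6 with the coordinates ordered by decreasing $\mu_a$. Since $I-i_a$ lies in all the bases concerned, each basis of $M_{\mu_a}$ has at least two elements in $P_a(s_a+1)$. The $5$-sets that have this property and contain $I-i_a+l_a$ form the stated copy of $N_{D-s_a}$.

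For the converse, put $v^a=\min(0,\mu_a-\mu_{a,f_a}\mathbf 1)$ and $q(ij)=\sum_a\max(v^a_i,v^a_j)$. Then $q(ij)<0$ exactly when $i,j$ lie in the same $P_a(s_a)$, and $q(ij)\le\max(q(ik),q(jk))$. Up to a constant, $q$ is an ultrametric, and so it is a rank-two Plücker vector [15]. By (B3), the following is also a Plücker vector:
$$p(J)=\max\Bigl\{q(ij)+\sum_a\mu_{a,k_a}:J=\{i,j,k_1,k_2,k_3\}\Bigr\}.$$

At $x=0$, the four summands are maximized separately by $k_a=i_a$ and $q(ij)=0$. This gives $N=N(\mathbf s)$. At $x=\mu_a$, the element $k_a$ is free, and the other two are the elements of $I-i_a$. Moreover,
$$q(ij)-\mu_{a,i}-\mu_{a,j}\le-\mu_{a,f_a}-\min(\mu_{a,i},\mu_{a,j})\le-\mu_{a,f_a}-\mu_{a,l_a},$$
with equality for $i=l_a$ and $j\in P_a(s_a+1)-l_a$. So $M_{\mu_a}$ contains the whole copy. ∎

**Lemma 15.** *If $L_p$ contains the centers and $N=N(\mathbf s)$ with $2\le s_a<D/4$, then $p$ is not a limit of Stiefel Plücker vectors.*

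*Proof.* Write $P_a=P_a(s_a)$ and $P=P_1\cup P_2\cup P_3$. Let $x$ vanish on $E$, and put $x_{i_a}=\mu_{a,i_a}-\mu_{a,j_a}$. For $0\le t<1$ we have $\operatorname{argmax}(\mu_a-tx)=\{i_a\}$. So $I$ consists of coloops of $M_{tx}$, and $M_{tx}=M_0$. Hence $M=M_x$ contains $M_0$, and $M/I=N$.

At $t=1$ the argmax is $\{i_a,j_a\}$. By Lemma 1(b), every basis of $M$ meets these three disjoint pairs. So $P$ has rank at most two in $M$. It has rank two in $M/I$, and therefore $M|P=N|P$.

Applied to a basis of $M_0$ avoiding $j_a$, Lemma 1(b) also puts $i_a$ and $j_a$ in one component of $M$. Since $N$ is connected, so is $M$.

The average of the indicator vectors of the three bases $I+l_a+l_{a'}$ gives mass $2/3$ to each $P_a$. So we may choose $z$ in the relative interior of the base polytope of $M$ such that each $z(P_a)>1/2$ and no nonempty proper subset has integer mass.

Suppose that Stiefel vectors $p_n$ tend to $p$. We may take their matrices finite. The convex functions
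$$y\mapsto\max_B\{p_n(B)-y(B)\}+\langle z,y\rangle$$
on $\mathbb R^d/\mathbb R\mathbf 1$ converge locally uniformly to a function whose unique minimizer is $x$. For large $n$ they therefore have minimizers $x_n\to x$. Then $M'=M_{x_n}(p_n)$ is contained in $M$, and its base polytope contains $z$.

By the choice of $z$, the matroid $M'$ is connected, and each union of two of the $P_a$ has rank two in it. So $M'|P$ has rank two and three nontrivial parallel classes. A presentation by two sets allows at most two such classes, so $M'|P$ is not transversal. Restrictions of transversal matroids are transversal, and this contradicts (B4). ∎

### 7.2 Probabilistic setting: the cost of the Stiefel restriction

Put $\delta(s)=\rho(N_s)-\rho(N_1)$ and $\gamma(s)=\delta(D-1)-\delta(D-s)$. Both vanish at $s=1$, and both are increasing by Theorem 5.

**Lemma 16.** *(a) A loopless rank-two matroid $N$ on $D$ elements has $\rho(N)=\rho(N_1)+\sum_P\delta(|P|)$, where $P$ runs over its parallel classes.*

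*(b) For large $D$, we have $\delta(D/4)>3\varepsilon\,\delta(D-1)$ and $\delta(2)<\varepsilon\gamma(2)$.*

*Proof.* (a) In (2), number the elements by decreasing $y$, and write $\alpha_i,\beta_i$ accordingly. Call the first element of each class its *leader*, and let $j$ be the second leader. The integrand is
$$(\alpha_1+\beta_1)\Bigl(\beta_j+\sum_{\text{leaders }i\ne1}\alpha_i\Bigr).$$
It falls short of the integrand for $N_1$ by
$$(\alpha_1+\beta_1)\Bigl(\alpha_2-\alpha_j+\sum_{\text{non-leaders }i}\alpha_i\Bigr).$$

Let $u_i=\iint(\alpha_1+\beta_1)\alpha_i\,dy\,dr$ for $i\ge2$. Then $u_2\ge u_3\ge\dots>0$, and these numbers are finite because $\rho(N_2)$ is. For a nonempty proper subset $S\subset[D]$, put
$$T(S)=1_{1\in S}\bigl(u_2-u_{\min([D]\setminus S)}\bigr)+\sum_{i\in S\setminus\{\min S\}}u_i.$$
By symmetry of the domain of integration, a class of size $s$ contributes $\mathbb E\,T(S)$ to $\rho(N)-\rho(N_1)$, where $S$ is a uniform random $s$-set. This proves (a), with $\delta(s)=\mathbb E\,T(S)$.

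(b) Let $U=\sum_{i\ge2}u_i$. The function $T$ is monotone and at most $2U$. Adding $i$ to a set containing $1$ raises it by at least $u_i$. Therefore
$$\delta(D-1)\le2U,\qquad\delta(s)\ge\frac{s(s-1)}{D(D-1)}\,U,\qquad\gamma(2)\ge\frac{D-2}{D(D-1)}\,U.$$
For large $D$ this gives $\delta(D/4)\ge U/17>6\varepsilon U$, which proves the first inequality.

Next, $\rho(N_{D-1})=2\eta_{D-1}$, $\rho(N_1)=2\eta_D-g(D)$ and $\eta_D-\eta_{D-1}=g(D)/D$. Hence $2U\ge\delta(D-1)=(1-2/D)g(D)$. Summing (7) over $D\le k<2D$ gives $g(D)\ge D^{-o(1)}$. So $\gamma(2)\ge D^{-1-o(1)}$.

Let $\{1,2\}$ be the parallel pair of $N_2$. Lemma 1 gives
$$d_{\rm tr}(Z,L_{N_2})\le\max\{|Z_1-Z_2|,\ d_{\rm tr}(Z,L_{N_1})\}.$$
Also $d_{\rm tr}(Z,L_{N_1})\ge V$, where $V$ is the largest minus the second smallest of $Z_3,\dots,Z_D$. Thus $\delta(2)\le\mathbb E(|Z_1-Z_2|-V)_+$, and $V$ is independent of $Z_1,Z_2$.

For $t=\sqrt{1.5\log D}$ we have $1-\Phi(t)=D^{-3/4-o(1)}$. So $\mathbb P(V<2t)$ decays faster than any power of $D$. Consequently $\delta(2)=O(e^{-t^2})=O(D^{-3/2})$, which proves the second inequality. ∎

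**Theorem 17.** *For large $D$, no optimal Plücker vector for this mixture is Stiefel or a limit of Stiefel vectors. Moreover,*
$$\liminf_{\sigma\to0}\ \frac{\inf_AR_\sigma(p_A)}{\inf_pR_\sigma(p)}>1.$$

*Proof.* Let $L_p$ contain the centers. Theorem 5 and Lemmas 14 and 16(a) give
$$(1+3\varepsilon)\bigl(C(p)-\rho(N_1)\bigr)-3\varepsilon\,\delta(D-1)\ \ge\sum_{\text{classes }P\text{ of }N}\delta(|P|)-\varepsilon\sum_a\gamma(s_a).$$
If some $s_a\ge D/4$, the right side is positive by Lemma 16(b). Otherwise $N\subset N(\mathbf s)$, and the right side is at least
$$\sum_a\bigl(\delta(s_a)-\varepsilon\gamma(s_a)\bigr).$$
By Theorem 5 this bound is strict unless $N=N(\mathbf s)$. By Lemma 14, each such sum is the value of the left side for some $p$.

The function $\delta-\varepsilon\gamma$ is zero at $1$ and negative at $2$. So every optimal $p$ has $N=N(\mathbf s)$ with $2\le s_a<D/4$, and Lemma 15 applies. Since $C$ takes finitely many values, its minimum on the closure of the Stiefel vectors exceeds $\min C$. Theorem 3 and compactness give the last claim. ∎

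## 8 Discussion

Unlike Euclidean PCA, tropical PCA has a definite use for spare dimensions: it enlarges the local matroids at the centers, and the centers compete for this benefit. With ordered centers, the competition is settled by noncrossing lattice paths and the result is Stiefel. In Section 7, three light components each force a separate parallel class on a heavy one, which no Stiefel space through these centers can accommodate.

Our results concern the population residual for a common isotropic variance tending to zero. We have not classified the optimal spaces for unordered centers in intermediate ranks. In particular, we do not know whether three generic centers always have a Stiefel best fit. Tied coordinates also remain open. There Lemma 8 can fail, and terms smaller than $\sigma$ would have to decide.
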